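\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\lra}{\longrightarrow}
\newcommand{\imp}{\Rightarrow}
\newcommand{\timp}{\mathbin{\tilde{\Rightarrow}}}
\newcommand{\fa}{\forall}
\newcommand{\ex}{\exists}
\newcommand{\HA}{\mathrm{HA}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\TI}{\mathrm{TI}}
\newcommand{\TR}{\mathrm{TR}}
\newcommand{\ACA}{\mathrm{ACA}_0}
\newcommand{\ACAp}{\mathrm{ACA}_0^{+}}
\newcommand{\SN}{\mathcal{SN}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\Tr}{T_{\lra}}
\newcommand{\sy}[1]{\mathit{#1}}
\newcommand{\den}[1]{\llbracket #1\rrbracket}

\begin{document}
\title{Extensions of arithmetic as theories modulo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We extend Heyting arithmetic with recursively enumerable sets of
transfinite induction schemes, on $\Sigma_1$ relations, and of negative
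sentences. Each such theory is presented in deduction modulo by a finite,
confluent and terminating rewrite system, without axioms. Proofs strongly
normalize if the relations are well-founded and the sentences are true.
For extensions by negative sentences that classically contain the
arithmetic of $\ACAp$, a normalizing presentation with induction on classes
exists if and only if the classical theory is 1-consistent.
\end{abstract}

A theory given by rewrite rules alone inherits its notion of cut from
predicate logic. If its proofs normalize, then consistency and the
extraction of witnesses follow as they do in pure logic. Dowek and Werner
\cite{DW05} ask which theories can be given this form, and they show that
Heyting arithmetic is one of them. Their system $\HA_{\lra}$ has one rule
for each arithmetical proposition, it is conservative over $\HA$, and its
proofs strongly normalize.

Going beyond $\HA$ raises a difficulty. A new principle is usually
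interpreted by a new recursor, but in deduction modulo the reduction of
proofs is fixed and only terms and atomic propositions may be rewritten.
Stronger logics, such as simple type theory, do prove more arithmetical
sentences, but they do not let us choose which ones.

In this paper we consider the theories $\HA(\R,\Gamma)$ obtained by adding
to $\HA$ transfinite induction on each member of a set $\R$ of $\Sigma_1$
relations, and a set $\Gamma$ of negative sentences, that is, sentences
without $\vee$ and $\ex$. Both sets are recursively enumerable (r.e.).
Every r.e.\ extension of Peano arithmetic, in its own language, is the
classical version of such a theory. We prove three results.
\begin{itemize}
\item Each $\HA(\R,\Gamma)$ has a conservative presentation by a finite,
confluent and terminating rewrite system (Theorem~\ref{th:pres}).
\item Proofs modulo this system strongly normalize when the relations are
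well-founded and the sentences are true (Theorem~\ref{th:sn}). There is no
restriction on the recursive ordinals or on the number of quantifiers
involved. The case $\R=\Gamma=\emptyset$ gives back the presentation and
cut elimination theorem of \cite{DW05}, with finitely many rules.
\item If $\PA+\Gamma$ contains the arithmetical theorems of the predicative
system $\ACAp$, then $\HA+\Gamma$ has a normalizing presentation if and
only if $\PA+\Gamma$ is 1-consistent (Theorem~\ref{th:iff}). Presentations
are here required to express induction with a class variable, as
$\HA_{\lra}$ does.
\end{itemize}
In particular, some theories with false theorems have a normalizing
presentation, while some consistent theories with the disjunction and
witness properties have none.

Among the earlier variants of $\HA_{\lra}$, Allali's \cite{Allali} changes
the treatment of equality. Burel \cite{Burel11} presents higher-order
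arithmetic by a finite, non-terminating system. He also obtains cut
admissibility for every finite consistent classical theory \cite{BurelC},
and he orients some intuitionistic theories \cite{Burel09}. These last two
results concern the existence of cut free proofs rather than the
termination of proof reduction.

Our main tool is a single rewrite rule, from which transfinite induction
follows by L\"ob's argument \cite{Lob}. Related ideas appear in Nakano's
typing of fixed point combinators \cite{Nakano}, and in the derivations of
well-foundedness from the existence of hierarchies by Flumini and Sato
\cite{FS} and by Enayat and Pakhomov \cite{EP}. What we add is a guard,
computed by term rewriting, that makes the rule terminating and keeps
proofs normalizing even under false hypotheses. The rules for equality and
for numbers, and the use of least candidates, come from \cite{DW05}. The
coding of classes by finitely many symbols is in the style of Kirchner
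\cite{Kirchner}. The reduction of true sentences to transfinite induction
goes back to Kreisel, Shoenfield and Wang \cite{KSW}.

\section{Deduction modulo}

\subsection{Rewrite rules and proofs}

We work in many-sorted intuitionistic predicate logic and write $\neg A$
for $A\imp\bot$. A rule rewrites a term that is not a variable to a term,
or an atomic proposition to a proposition. A rewrite system generates a
congruence $\equiv$, and the rules of natural deduction are applied up to
this congruence \cite{DHK,DW03}. Proofs are written as proof-terms
$$\begin{array}{rl}
\pi ::= & \alpha \mid \lambda\alpha\,\pi \mid (\pi~\pi')
 \mid \langle\pi,\pi'\rangle \mid \sy{fst}(\pi) \mid \sy{snd}(\pi)
 \mid I \mid \delta_\bot(\pi)\\
\mid & \sy{inl}(\pi) \mid \sy{inr}(\pi)
 \mid \delta(\pi,\alpha\pi_1,\beta\pi_2)\\
\mid & \lambda x\,\pi \mid (\pi~t) \mid \langle t,\pi\rangle
 \mid \delta_\ex(\pi,x\alpha\pi')
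\end{array}$$
They are reduced, in any context, by the rules
$$\begin{array}{ll}
((\lambda\alpha\,\pi)~\sigma)\triangleright(\sigma/\alpha)\pi &
((\lambda x\,\pi)~t)\triangleright(t/x)\pi\\
\sy{fst}(\langle\pi_1,\pi_2\rangle)\triangleright\pi_1 &
\sy{snd}(\langle\pi_1,\pi_2\rangle)\triangleright\pi_2\\
\delta(\sy{inl}(\sigma),\alpha\pi_1,\beta\pi_2)
 \triangleright(\sigma/\alpha)\pi_1\qquad &
\delta(\sy{inr}(\sigma),\alpha\pi_1,\beta\pi_2)
 \triangleright(\sigma/\beta)\pi_2\\
\multicolumn{2}{l}{\delta_\ex(\langle t,\sigma\rangle,x\alpha\pi)
 \triangleright(t/x,\sigma/\alpha)\pi}
\end{array}$$
A rewrite system is {\em normalizing} if all proofs modulo this system,
under arbitrary hypotheses, strongly normalize. A proof is {\em closed} if
it has no free proof variable. A {\em stack} is a sequence of eliminations
$$E ::= \Box \mid (E~\pi) \mid (E~t) \mid \sy{fst}(E) \mid \sy{snd}(E)
\mid \delta(E,\alpha\pi_1,\beta\pi_2) \mid \delta_\bot(E)
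\mid \delta_\ex(E,x\alpha\pi)$$
and $E[\pi]$ is obtained by putting $\pi$ in the place of $\Box$.

We use the following facts about confluent systems \cite{DW03}. Congruent
non-atomic propositions have the same head symbol and congruent components.
Typing is preserved by substitution and by reduction. A normal proof is
either an introduction or of the form $E[\alpha]$. Hence a closed normal
proof is an introduction, and a normalizing system does not prove $\bot$.

\subsection{Presentations}

The language of arithmetic has the symbols $0,S,+,\times,=$. We write
$\bar n$ for the numeral of $n$. The relativization $|A|$ of $A$ to a
predicate $N$ is obtained by replacing each $\fa x\,B$ with
$\fa x\,(N(x)\imp B)$ and each $\ex x\,B$ with $\ex x\,(N(x)\wedge B)$.

\begin{definition}[Presentation]\label{def:pres}
Let $T$ be an extension of $\HA$ in the language of arithmetic. Consider a
language that contains this one, on a sort $\iota$, together with a sort
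$\kappa$ of classes and predicates $N$ of rank $\langle\iota\rangle$ and
$\in$ of rank $\langle\iota,\kappa\rangle$. A {\em presentation} of $T$ is
a confluent rewrite system on such a language that satisfies the following
conditions, where proofs modulo the system use no axiom.
\begin{enumerate}
\item An arithmetical sentence $A$ is a theorem of $T$ if and only if $|A|$
is provable modulo the system.
\item For some closed term $\sy{nat}$, the system proves $N(0)$,
$\fa x\,(N(x)\imp N(S(x)))$, $\fa x\,(x\in\sy{nat}\Leftrightarrow N(x))$
and
$$\fa p\,(0\in p\imp\fa y\,(y\in p\imp S(y)\in p)\imp
\fa n\,(N(n)\imp n\in p)).$$
\item No rule applies at the root of a proposition $t\in p$ in which $p$ is
a variable.
\end{enumerate}
\end{definition}

Conditions 2 and 3 say that induction is available for an unspecified
class. The system $\HA_{\lra}$ of \cite{DW05} is a normalizing presentation
of $\HA$ in this sense.

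\section{Axioms as induction schemes}

\subsection{The theories $\HA(\R,\Gamma)$}

A proposition $A$ is {\em progressive} for a relation $\prec$ if
$\fa x\,(\fa y\,(y\prec x\imp A(y))\imp A(x))$. The scheme $\TI(\prec)$
states, for each arithmetical $A$, possibly with parameters, that
$\fa x\,A(x)$ holds if $A$ is progressive. The scheme $\TI^{\neg}(\prec)$
is its restriction to propositions $A$ of the form $\neg B$.

\begin{definition}[$\HA(\R,\Gamma)$]
Let $\R$ be an r.e.\ set of $\Sigma_1$ definitions of binary relations and
$\Gamma$ an r.e.\ set of negative sentences. The theory $\HA(\R,\Gamma)$
extends $\HA$ with $\Gamma$ and with $\TI(\prec)$ for each $\prec$ in $\R$.
\end{definition}

We recall some standard facts \cite{Troelstra}. The theory $\HA$ proves the
excluded middle for $\Delta_0$ propositions and decides their closed
instances. Adding primitive recursive function symbols with their equations
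is a definitional extension. The G\"odel--Gentzen translation sends
classical proofs to intuitionistic ones. It sends induction axioms to
induction axioms, and it preserves negative and $\Delta_0$ propositions up
to equivalence in $\HA$. A classical theory is {\em 1-consistent} if all
the $\Sigma_1$ sentences that it proves are true.

We also need a few notions of classical second-order arithmetic. The theory
$\ACA$ has arithmetical comprehension and induction for sets. The scheme
$\TR(\prec)$ states, for each arithmetical formula $\theta$ with number and
set parameters, that there is a family $(Y_x)_x$ such that, for all $x$,
$$Y_x=\{n\mid\theta(n,x,(Y_y)_{y\prec x})\}.$$
The theory $\ACAp$ is $\ACA+\TR(<)$. Equivalently, it asserts that every
set has an $\omega$-th Turing jump.

We fix a primitive recursive bijection between numbers and finite
sequences. The length of $u$ is written $\ell(u)$ and its entries
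$u(0),u(1),\dots$ The aim of this section is to replace both kinds of
axioms with induction on decidable transitive relations.

\subsection{Transitive relations}

Let $y\prec x$ be $\ex w\,D(w,y,x)$, where $D$ is $\Delta_0$. A {\em chain}
is a sequence $\langle x_0,w_1,x_1,\dots,w_n,x_n\rangle$, with $n\geq0$,
such that $D(w_j,x_j,x_{j-1})$ holds for $1\leq j\leq n$. Let $v\prec^*u$
mean that $u$ and $v$ are chains and that $v$ properly extends $u$. This
relation is primitive recursive and provably transitive. It is well-founded
if $\prec$ is.

\begin{proposition}\label{prop:chains}
The schemes $\TI(\prec)$ and $\TI(\prec^*)$ are equivalent over $\HA$.
\end{proposition}

\begin{proof}
Let $A$ be progressive for $\prec$. If a chain ends with $x$ and
$y\prec x$, then the chain has an extension ending with $y$. So the
proposition ``if $u$ is a chain, its last entry satisfies $A$'' is
progressive for $\prec^*$. By $\TI(\prec^*)$ it holds of $\langle x\rangle$
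for all $x$.

Conversely, let $A$ be progressive for $\prec^*$. Let $A'(x)$ say that, for
each chain $u$ ending with $x$, $A$ holds of $u$ and of every $v\prec^*u$.
Assume $A'(y)$ for all $y\prec x$, and let $u$ be a chain ending with $x$.
Each $v\prec^*u$ is equal to, or extends, a chain ending with some
$y\prec x$. Hence $A(v)$ holds for all these $v$, and $A(u)$ follows. Thus
$A'$ is progressive for $\prec$, and $A$ holds of all chains. It holds of
the other numbers because they have no predecessor. \qed
\end{proof}

\subsection{Negative sentences}

Let $\psi$ be a negative sentence. Take a classical prenex form
$$\ex y_1\fa z_1\dots\ex y_k\fa z_k\,D(y_1,z_1,\dots,y_k,z_k)$$
of $\psi$, with $k\geq1$, and let $\psi_j$ be the result of removing its
first $2j$ quantifiers. A sequence $u$ is {\em secured} if there are
$y_1,\dots,y_k$ such that the numbers $c_j=\langle y_1,\dots,y_j\rangle$
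are all less than $\ell(u)$ and
$$D(y_1,u(c_1),\dots,y_k,u(c_k)).$$
An extension of a secured sequence is secured. Let $v\prec_\psi u$ mean
that $v$ is unsecured and properly extends $u$. This relation also is
primitive recursive and provably transitive.

\begin{proposition}\label{prop:neg}
The sentence $\psi$ and the scheme $\TI^{\neg}(\prec_\psi)$ are equivalent
over $\HA$. Moreover $\ACAp+\psi$ proves $\TR(\prec_\psi)$.
\end{proposition}

\begin{proof}
Reason first in $\PA+\neg\psi$. For $j=1,\dots,k$ in turn, define
$f(\langle y_1,\dots,y_j\rangle)$ as the least $z_j$ such that
$\neg\psi_j$, where $z_l=f(\langle y_1,\dots,y_l\rangle)$ for $l<j$. Give
$f$ the value $0$ elsewhere. This function is arithmetically definable and
all its initial segments are unsecured. The proposition ``$u$ is not an
initial segment of $f$'' is therefore progressive, and it fails for the
empty sequence. So $\PA+\TI(\prec_\psi)$ proves $\psi$. The negative
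translation of an instance of $\TI(\prec_\psi)$ is equivalent to an
instance of $\TI^\neg(\prec_\psi)$. Hence $\HA+\TI^\neg(\prec_\psi)$ proves
$\psi$.

Reason now in $\PA+\psi$. Given $u$, run the following process for
$j=1,\dots,k$. Take the least $y_j$ such that $\fa z_j\,\psi_j$, and let
$c_j=\langle y_1,\dots,y_j\rangle$. Stop if $c_j\geq\ell(u)$, and otherwise
continue with $z_j=u(c_j)$. If $u$ is unsecured, the process stops at some
$j$, and we set
$$\sy{rk}(u)=(k-j,\;c_j-\ell(u)).$$
If $u$ is secured, we set $\sy{rk}(u)=(0,0)$. Suppose that
$v\prec_\psi u$. Both sequences are unsecured, and the process for $v$
either stops later than the process for $u$, or stops at the same $j$ with
the same $c_j$. Hence $\sy{rk}(v)<\sy{rk}(u)$ in the lexicographic order.

Add a predicate symbol $X$ and allow it in the induction axioms. By
lexicographic induction, $\PA+\psi$ proves transfinite induction on
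$\prec_\psi$ for $X$. The negative translation gives an intuitionistic
proof, from $\psi$, of transfinite induction for $\neg\neg X$. Substituting
$\neg B$ for $X$, we obtain $\TI^\neg(\prec_\psi)$ in $\HA+\psi$.

Finally, in $\ACAp+\psi$ the function $\sy{rk}$ exists as a set. A
recursion on $\prec_\psi$ is then carried out by $k$ successive recursions
on $<$: for $m=0,\dots,k-1$, step $n$ of recursion number $m$ defines all
the $Y_u$ with $\sy{rk}(u)=(m,n)$. \qed
\end{proof}

\subsection{Two families of relations}

Until the end of Section~\ref{sec:cut}, we fix $T=\HA(\R,\Gamma)$. A
non-empty r.e.\ set has a primitive recursive enumeration, and the truth of
$\Delta_0$ propositions is primitive recursive. The two constructions above
thus give primitive recursive functions $r^+$ and $r^-$ with the following
property. Write
$$y\prec^s_i x\quad\mbox{for}\quad r^s(\bar\imath,y,x)=0
\qquad(s\in\{+,-\},\ i\in\mathbb N).$$
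Then, for each $i$ and provably in $\HA$, the relation $\prec^+_i$ is
$\prec^*$ for the $i$-th member $\prec$ of $\R$, and $\prec^-_i$ is
$\prec_\psi$ for the $i$-th member $\psi$ of $\Gamma$. If $\R$ or $\Gamma$
is empty, we take the corresponding function to be constantly $1$.

Let $\LL$ be the finite language formed with the symbols of arithmetic, the
predecessor $\sy{Pred}$, the symbols $r^+$ and $r^-$, and those used in
their definitions. Each function symbol other than $0$ and $S$ is defined
from earlier ones, explicitly or by primitive recursion. By adding a dummy
recursion if needed, we arrange that the equations of $r^s$ have the
left-hand sides $r^s(z,0,x)$ and $r^s(z,S(y),x)$.

We identify $\HA$ and $T$ with their definitional extensions to $\LL$. By
Propositions~\ref{prop:chains} and~\ref{prop:neg}, $T$ is axiomatized over
$\HA$ by the schemes
$$\TI(\prec^+_i)\quad\mbox{and}\quad\TI^\neg(\prec^-_i)
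\qquad(i\in\mathbb N),$$
and $\HA$ proves that each $\prec^s_i$ is transitive. We write $A^+$ for
$A$ and $A^-$ for $\neg A$.

\section{The extensions in deduction modulo}

\subsection{The theory $\Tr$}

Besides $\iota$ and $\kappa$, we use a sort $\sy{env}$ of environments and
sorts $\sy{tm}$ and $\sy{fm}$ for codes of terms and of propositions. The
language contains $\LL$, $N$, $\in$ and the following symbols.
\begin{itemize}
\item Environments are built with a constant $\sy{nil}$ and with $x::e$,
where $x$ has sort $\iota$.
\item Codes of terms are built with a constant $\sy{var}$, a unary symbol
$\uparrow$ and, for each function symbol $f$ of $\LL$, a symbol $\dot f$ of
the same arity.
\item Codes of propositions are built with $a\doteq b$, for $a$ and $b$ of
sort $\sy{tm}$, constants $\dot\top$ and $\dot\bot$, binary symbols
$\dot\circ$ for $\circ\in\{\wedge,\vee,\imp\}$, and unary symbols $\dot\fa$
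and $\dot\ex$.
\item Codes are evaluated by a function symbol $\sy{val}$ of rank
$\langle\sy{tm},\sy{env},\iota\rangle$ and a predicate symbol $\sy{Sat}$ of
rank $\langle\sy{fm},\sy{env}\rangle$.
\item Classes are built with a constant $\sy{null}$, a symbol $\sy{cls}$ of
rank $\langle\sy{fm},\sy{env},\kappa\rangle$ and symbols $w^+$, $w^-$ of
rank $\langle\sy{tm},\iota,\kappa,\kappa\rangle$.
\end{itemize}

\begin{definition}[The theory $\Tr$]
The rules of $\Tr$ are the defining equations of the function symbols of
$\LL$, oriented from left to right, the {\em evaluation rules}
$$\begin{array}{rcl}
\sy{val}(\sy{var},x::e) &\lra& x\\
\sy{val}({\uparrow}a,x::e) &\lra& \sy{val}(a,e)\\
\sy{val}(\dot f(a_1,\dots,a_n),e) &\lra&
 f(\sy{val}(a_1,e),\dots,\sy{val}(a_n,e))\\
\sy{Sat}(a\doteq b,e) &\lra& \sy{val}(a,e)=\sy{val}(b,e)\\
\sy{Sat}(\dot\top,e) &\lra& \top\\
\sy{Sat}(\dot\bot,e) &\lra& \bot\\
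\sy{Sat}(c\mathbin{\dot\circ}d,e) &\lra& \sy{Sat}(c,e)\circ\sy{Sat}(d,e)\\
\sy{Sat}(\dot\fa c,e) &\lra& \fa x\,(N(x)\imp\sy{Sat}(c,x::e))\\
\sy{Sat}(\dot\ex c,e) &\lra& \ex x\,(N(x)\wedge\sy{Sat}(c,x::e))
\end{array}$$
the {\em class rules}
$$\begin{array}{rcl}
y=z &\lra& \fa p\,(y\in p\imp z\in p)\\
N(n) &\lra& \fa p\,(0\in p\imp\fa y\,(y\in p\imp S(y)\in p)\imp n\in p)\\
x\in\sy{cls}(c,e) &\lra& N(x)\wedge\sy{Sat}(c,x::e)\\
0\in\sy{null} &\lra& \top\\
S(x)\in\sy{null} &\lra& \bot
\end{array}$$
and, for each sign $s$, the {\em L\"ob rule}
$$0\in w^s(a,x,p)\ \lra\
\bigl(\fa y\,(N(y)\imp g=0\imp g\in w^s(a,y,p))\bigr)\imp(x\in p)^s$$
where $g$ stands for the term $r^s(\sy{val}(a,\sy{nil}),y,x)$.
\end{definition}

\begin{remark}
The term $g$ is the guard. The recursive occurrence of $w^s$ is negative,
but it unfolds only after $g$ has been computed to $0$. A hypothesis $g=0$
is not enough. The index of the relation is given by a code $a$ rather than
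by a number, because there is no induction on codes. This will allow us to
keep the indices standard in a nonstandard model.
\end{remark}

\begin{proposition}\label{prop:conv}
The system $\Tr$ is finite, confluent and terminating.
\end{proposition}

\begin{proof}
There are finitely many rules. They are left-linear and do not overlap, so
the system is confluent \cite{KOR}. The rules on terms decrease in the
lexicographic path order where the symbols of $\LL$ are ordered as they are
defined and $\sy{val}$ is greatest.

A proposition terminates if its atoms do. An atom terminates if, after any
rewriting of its arguments, every step at the root gives a terminating
proposition. We apply this observation to the following atoms in turn:
$t\in p$ with $p$ a variable, then $t=u$ and $N(t)$, then $\sy{Sat}(c,e)$
by induction on $c$, which no rule rewrites.

There remain the atoms $t\in q$. We use induction on the number of symbols
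$w^\pm$ in $q$, which rewriting $q$ does not change. The only atom not
already covered is the atom $g\in w^s(a,y,p)$ produced by the L\"ob rule.
Here $y$ is a variable, so every reduct of $g$ has the form $r^s(u,y,u')$
and differs from $0$. This atom is never rewritten at the root. \qed
\end{proof}

\subsection{Proving the axioms}

\begin{proposition}\label{prop:ext}
The system $\Tr$ satisfies conditions 2 and 3 of
Definition~\ref{def:pres}. If a sentence $A$ is a theorem of $T$, then
$|A|$ is provable in $\Tr$.
\end{proposition}

\begin{proof}
Let $A$ be a proposition of $\LL$ with free variables among
$x,x_1,\dots,x_n$. Let $c$ be its code, with
$\sy{var},{\uparrow}\sy{var},\dots$ used as de Bruijn indices, and write
$\{x\mid A\}$ for $\sy{cls}(c,x_1::\dots::x_n::\sy{nil})$. By induction on
$A$, the evaluation rules give
$$t\in\{x\mid A\}\ \equiv\ N(t)\wedge(t/x)|A|.$$
Take $\sy{nat}=\{x\mid\top\}$. Condition 2 follows from the rule for $N$,
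and condition 3 is seen on the left-hand sides.

\smallskip\noindent{\em The axioms of $\HA$.}
Induction for the class $\{x\mid A\}$ gives relativized induction for $A$.
Equality is reflexive. From $N(x)$, $x=y$ and $|A|$, the same class gives
$N(y)$ and $(y/x)|A|$. The relativized axioms of equality follow. The
defining equations are congruent to instances of reflexivity. The
injectivity of $S$ is obtained with $\sy{Pred}$, and $\neg\,0=S(x)$ with
the class $\sy{null}$.

Moreover $N(t)$ is equivalent to $|\ex z\,z=t|$, so induction applies to
propositions of the form $N(t)$. This shows that $N$ is closed under each
function of $\LL$, in the order of their definitions. As $N$ is also
inhabited, the usual induction on derivations shows that relativization
preserves consequence between sentences. In particular, the relativized
theorems of $\HA$ are provable.

\smallskip\noindent{\em Transfinite induction.}
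Fix $s$, $i$ and $A$. Let $a$ be the code of $\bar\imath$, let $\prec$ be
$\prec^s_i$ and let $p=\{x\mid A\}$. Write $P(x)$ for $(x\in p)^s$ and
$W(x)$ for $0\in w^s(a,x,p)$. The L\"ob rule has the form
$$W(x)\equiv B(x)\imp P(x).$$
From now on all variables range over $N$, where $P$ is equivalent to
$|A^s|$. If $y\prec x$, we have $g=0$ and, by symmetry, $0=g$. The rule for
equality then makes $g\in w^s(a,y,p)$ equivalent to $W(y)$. Hence
$$B(x)\Leftrightarrow\fa y\,(y\prec x\imp W(y)).\eqno(*)$$

Assume that $P$ is progressive. To prove $W(x)$, assume $B(x)$ and let
$y\prec x$. By $(*)$ we have $W(y)$. By $(*)$ and transitivity we have
$B(y)$. So $P(y)$ holds for all $y\prec x$, and $P(x)$ follows. We have
proved $W(x)$ for all $x$. By $(*)$ we get $B(x)$ for all $x$, and thus
$P(x)$ for all $x$. \qed
\end{proof}

\subsection{Conservativity}

We use the completeness theorem of \cite{RS}: a sentence is an
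intuitionistic consequence of a theory if and only if it is valid in all
the models of this theory that take their values in complete Heyting
algebras.

\begin{proposition}\label{prop:cons}
Let $A$ be a sentence of $\LL$. If $|A|$ is provable in $\Tr$, then $A$ is
a theorem of $T$.
\end{proposition}

\begin{proof}
Take a model of $T$ with domain $M$ and algebra $\Omega$. By the axioms of
equality we may identify two elements whenever their equality has the
maximal value. The defining equations are then identities in $M$. We expand
the model so that both sides of each rule have the same denotation.

The sort $\iota$ denotes $M$, the symbols of $\LL$ keep their meaning, and
$N$ always has the maximal value. The sorts $\sy{tm}$ and $\sy{fm}$ denote
the sets of closed codes. The sort $\sy{env}$ denotes the set of sequences
of elements of $M$ that are eventually $0$, and $\sy{nil}$ denotes the zero
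sequence. Each sequence is $x::e$ for a unique pair $x,e$. So the
evaluation rules define $\sy{val}$ and $\sy{Sat}$ by recursion on codes.
Note that $\sy{val}(a,\sy{nil})$ is always the value of a numeral.

The sort $\kappa$ denotes the set of functions from $M$ to $\Omega$ that
are definable in $\LL$ with parameters, and $\in$ denotes application. The
class $\sy{cls}(c,e)$ is the function $x\mapsto\sy{Sat}(c,x::e)$, which is
definable, and $\sy{null}$ is defined by $x=0$. Their rules are valid. The
rule for $N$ is valid by the induction scheme. For the rule of equality,
one inequality is given by the Leibniz scheme and the other by the class
defined by $y=x$.

Consider $w^s(a,x,p)$, where $\sy{val}(a,\sy{nil})$ is the value of
$\bar\imath$ and $p$ is defined by a proposition $Q$. Let $\prec$ be
$\prec^s_i$, let $P$ be $Q^s$, and let $P'(x)$ be
$\fa y\,(y\prec x\imp P(y))$. We interpret $w^s(a,x,p)$ by the constant
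function whose value is that of $P'(x)\imp P(x)$. This function is
definable. The L\"ob rule is valid as soon as $T$ proves
$$P'(x)\Leftrightarrow\fa y\,(y\prec x\imp P'(y)\imp P(y)).$$
The direction from left to right is immediate. Assume the right-hand side.
By transitivity, $y\prec x\imp P(y)$ is progressive in $y$. If $s=+$, we
conclude with $\TI(\prec)$. If $s=-$, this proposition is equivalent to
$\neg(y\prec x\wedge Q(y))$ and we conclude with $\TI^\neg(\prec)$.

Congruent propositions now have equal denotations, so $|A|$ is valid. It
has the same denotation as $A$, and the completeness theorem applies. \qed
\end{proof}

Propositions~\ref{prop:conv}, \ref{prop:ext} and~\ref{prop:cons} together
give our first result.

\begin{theorem}\label{th:pres}
For every theory $T=\HA(\R,\Gamma)$, the system $\Tr$ is a finite,
confluent and terminating presentation of $T$.
\end{theorem}

\section{Cut elimination}\label{sec:cut}

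Let $U$ be the classical theory $\ACAp$ extended with all the schemes
$\TR(\prec^s_i)$. We show that $U$ proves the strong normalization of each
proof of $\Tr$. To do so, we build a pre-model over an arbitrary model $\M$
of $U$, whose set of numbers is written $M$. When $\R$ consists of
well-founded relations and $\Gamma$ of true sentences, the reader may take
for $\M$ the standard model with all sets of numbers.

In this section, terms, proof-terms and stacks are those of $\M$. The
propositions and derivations that we interpret are standard. A set, or a
family of sets, is {\em internal} if it is coded by a set of $\M$. Whatever
is defined arithmetically from finitely many internal sets is internal, and
induction on $M$ applies to it.

\subsection{Candidates}

Let $\SN$ be the set of proof-terms whose reduction sequences have, in
$\M$, bounded length. This is a $\Sigma_1$ condition, since the finitely
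many reducts of a proof-term can be computed. In the standard model it
expresses strong normalization, by K\"onig's lemma. We say that a stack $E$
is strongly normalizing if $E[\alpha]\in\SN$.

We define candidates by orthogonality, in the manner of \cite{Parigot}.
This avoids any induction on membership in a candidate, which matters
because some of our candidates may fail to be internal.

\begin{definition}[Candidate]
A {\em candidate} is a set of the form
$$X^\perp=\{\pi\in\SN\mid\fa E\in X\ \,E[\pi]\in\SN\}$$
where $X$ is any set of strongly normalizing stacks. For a set $A$ of
proof-terms, $[A]$ is the least candidate that contains $A\cap\SN$.
\end{definition}

We may always assume that $\Box\in X$. The candidate $[A]$ is $X^\perp$,
where $X$ is the set of strongly normalizing stacks $E$ such that
$E[\pi]\in\SN$ for all $\pi\in A\cap\SN$. Hence it is arithmetically
defined from $A$.

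\begin{proposition}\label{prop:exp}
Let $\rho$ be a redex whose proper subterms are in $\SN$, and let $\rho'$
be its contractum. If $E[\rho']\in\SN$, then $E[\rho]\in\SN$. So a
candidate that contains $\rho'$ contains $\rho$. Moreover, every candidate
contains the proof variables and the terms $\delta_\bot(\pi)$ with
$\pi\in\SN$.
\end{proposition}

\begin{proof}
We reason in $\PA$. A reduction sequence from $E[\rho]$ begins with steps
inside $E$ and inside the proper subterms of $\rho$, and the number of
these steps is bounded. If it goes further, it contracts the residual of
$\rho$ and reaches a reduct of $E[\rho']$. Its length is therefore bounded.
The last assertion holds because each step from $E[\delta_\bot(\pi)]$ takes
place inside $E$ or inside $\pi$. \qed
\end{proof}

For candidates $A$, $B$ and a non-empty family $(A_d)_d$ of candidates, let
$$\begin{array}{rcl}
A\timp B &=& \{\pi\mid\fa\sigma\in A\ (\pi~\sigma)\in B\}\\
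A\mathbin{\tilde\wedge}B &=&
 \{\pi\mid\sy{fst}(\pi)\in A\mbox{ and }\sy{snd}(\pi)\in B\}\\
A\mathbin{\tilde\vee}B &=&
 [\{\sy{inl}(\sigma)\mid\sigma\in A\}\cup
  \{\sy{inr}(\sigma)\mid\sigma\in B\}]\\
\tilde\fa_d\,A_d &=& \{\pi\mid\fa d\,\fa t\ (\pi~t)\in A_d\}\\
\tilde\ex_d\,A_d &=& [\{\langle t,\sigma\rangle\mid\ex d\ \sigma\in A_d\}]
\end{array}$$
where $t$ ranges over the terms of the sort of the quantifier. These sets
are candidates. For instance, if $B=X^\perp$ and $\Box\in X$, then
$A\timp B$ is the orthogonal of the non-empty set of stacks
$E[(\Box~\sigma)]$ with $E\in X$ and $\sigma\in A$. The cases of
$\tilde\wedge$ and $\tilde\fa$ use projections and applications to terms in
the same way.

A {\em pre-model} interprets sorts by non-empty sets, function symbols by
functions, and predicate symbols by functions with candidates as values.
The denotation $\den A_\phi$ is defined with the operations above, $\top$
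and $\bot$ both denoting $\SN$. The next proposition is the normalization
theorem of \cite{DW03}, adapted to this setting.

\begin{proposition}\label{prop:adequacy}
Suppose that, in some pre-model, both sides of each rule of $\Tr$ have the
same denotation. Then every proof of $\Tr$ is in $\SN$.
\end{proposition}

\begin{proof}
Congruent propositions have the same denotation. Let $\pi$ be a proof of
$\Delta\vdash A$ and $\phi$ an assignment. Let $\theta$ substitute terms
for term variables, and an element of $\den B_\phi$ for each hypothesis
$\alpha:B$ of $\Delta$. We show that $\theta\pi\in\den A_\phi$, by
induction on the derivation. This induction takes place outside $\M$.

The axiom rule, the eliminations of $\imp$, $\wedge$, $\fa$ and the
introductions of $\top$, $\vee$, $\ex$ follow from the definitions. The
elimination of $\bot$ follows from Proposition~\ref{prop:exp}.

Consider an introduction $\lambda\alpha\,\pi_1$ of $B\imp C$, and let
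$\sigma\in\den B_\phi$. By the induction hypothesis,
$(\sigma/\alpha)\theta\pi_1\in\den C_\phi$. The case $\sigma=\alpha$ shows
that $\theta\pi_1\in\SN$. Proposition~\ref{prop:exp} then gives
$((\lambda\alpha\,\theta\pi_1)~\sigma)\in\den C_\phi$. The introductions of
$\wedge$ and $\fa$ use the same proposition with their own redexes.

Consider an elimination $\delta(\pi_0,\alpha\pi_1,\beta\pi_2)$ of
$B\vee C$. Write $\den A_\phi=X^\perp$ with $\Box\in X$, and take $E\in X$.
The stack $E'=E[\delta(\Box,\alpha\,\theta\pi_1,\beta\,\theta\pi_2)]$ is
strongly normalizing. By the induction hypothesis and
Proposition~\ref{prop:exp}, the candidate $\{E'\}^\perp$ contains the
generators of $\den{B\vee C}_\phi$. Hence it contains $\theta\pi_0$, which
means that $E[\theta\pi]\in\SN$. The elimination of $\ex$ is treated in the
same way, with the generators $\langle t,\sigma\rangle$.

Candidates contain the variables, so we may take $\theta$ to be the
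identity. \qed
\end{proof}

\subsection{A pre-model}

We interpret $\iota$ by $M$, and the function symbols of $\LL$ as in $\M$.
Codes, environments and $\sy{val}$ are interpreted as in
Proposition~\ref{prop:cons}. In particular, codes are standard and
environments are indexed by the standard numbers. The sort $\kappa$ is
interpreted by the set $K$ of internal families $C=(C_n)_{n\in M}$ of
candidates, and $n\in C$ denotes $C_n$.

The right-hand sides of the rules for $=$ and $N$ now have a denotation. We
take it as the definition of the candidates $\sy{Eq}_{m,n}$ and
$\sy{Nat}_n$ that interpret $m=n$ and $N(n)$. These definitions quantify
over $K$, so the next statement needs a proof. As in the predicative
argument of \cite{DW05}, we use least candidates.

\begin{proposition}\label{prop:internal}
The families $(\sy{Eq}_{m,n})_{m,n}$ and $(\sy{Nat}_n)_n$ are internal.
\end{proposition}

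\begin{proof}
A proof-term $\pi$ is in $\sy{Eq}_{m,n}$ if and only if
$(\pi~t~\sigma)\in C_n$ for all $t$, all $C\in K$ and all $\sigma\in C_m$.
For $\sigma\in\SN$, there is a least $C\in K$ such that $\sigma\in C_m$. It
has the value $[\{\sigma\}]$ at $m$ and $[\emptyset]$ elsewhere. It
suffices to test this family, and the resulting condition is arithmetical.

Say that a pair $(\sigma,\tau)$ {\em fits} $C$ if $\sigma\in C_0$ and
$(\tau~u~\rho)\in C_{k+1}$ for all $k\in M$, all terms $u$ and all
$\rho\in C_k$. Then $\pi\in\sy{Nat}_n$ if and only if
$(\pi~t~\sigma~\tau)\in C_n$ for all $t$, all $C\in K$ and all pairs that
fit $C$. One application of $\TR(<)$ gives an internal family, indexed by
$\sigma$, $\tau$ and $k$, such that
$$F^{\sigma,\tau}_0=[\{\sigma\}],\qquad
F^{\sigma,\tau}_{k+1}=
[\{(\tau~u~\rho)\mid u\mbox{ a term},\ \rho\in F^{\sigma,\tau}_k\}].$$
Each $F^{\sigma,\tau}$ is in $K$. Suppose that $(\sigma,\tau)$ fits some
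$C\in K$. By induction on $k$, which is allowed because both families are
internal, $F^{\sigma,\tau}_k\subseteq C_k$. All the generators above are
then in $\SN$, so the pair also fits $F^{\sigma,\tau}$. Therefore
$\pi\in\sy{Nat}_n$ if and only if
$(\pi~t~\sigma~\tau)\in F^{\sigma,\tau}_n$ for all $t$ and all pairs
$(\sigma,\tau)$ that fit $F^{\sigma,\tau}$. This condition is arithmetical
in $F$. \qed
\end{proof}

\begin{proposition}\label{prop:premodel}
This interpretation extends to a pre-model in which both sides of each rule
of $\Tr$ have the same denotation.
\end{proposition}

\begin{proof}
The rules on terms and the rules for $=$ and $N$ hold by construction.
Define $\sy{Sat}(c,e)$ by its rules, by recursion on the standard code $c$.
For each $c$ and each standard $k$, the family
$$\bigl(\sy{Sat}(c,n_1::\dots::n_k::\sy{nil})\bigr)_{n_1,\dots,n_k\in M}$$
is internal. This follows by induction on $c$ from
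Proposition~\ref{prop:internal}, since the evaluation rules quantify only
over $\iota$ and the operations on candidates are then arithmetical. We can
thus interpret $\sy{cls}(c,e)$ by the element
$(\sy{Nat}_n\mathbin{\tilde\wedge}\sy{Sat}(c,n::e))_n$ of $K$. We interpret
$\sy{null}$ by the constant family $\SN$. The rules for these symbols hold.

It remains to interpret $w^s$. Fix $s$, a code $a$ and a family $C\in K$.
The number $i=\sy{val}(a,\sy{nil})$ is standard, so $\M$ satisfies
$\TR(\prec^s_i)$. Let $P_x$ be $C_x$ if $s=+$, and $C_x\timp\SN$ if $s=-$.
By recursion on $\prec^s_i$, choose an internal family $(W_x)_{x\in M}$
such that
$$W_x=\Bigl(\tilde\fa_{y\in M}\,
\bigl(\sy{Nat}_y\timp\sy{Eq}_{r^s(i,y,x),0}\timp G_{x,y}\bigr)\Bigr)
\timp P_x$$
where
$$G_{x,y}=\left\{\begin{array}{ll}
[W_y] & \mbox{ if } r^s(i,y,x)=0,\\
\SN & \mbox{ otherwise.}
\end{array}\right.$$
The right-hand side is arithmetical in internal parameters, and it uses
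$W_y$ only for $y\prec^s_i x$, as the scheme requires. Each $W_x$ is a
candidate, by the form of its definition. Hence $[W_y]=W_y$.

Interpret $w^s(a,x,C)$ by the family whose value is $W_x$ at $0$ and $\SN$
elsewhere. It is in $K$. The left-hand side of the L\"ob rule denotes
$W_x$, and the atom $g\in w^s(a,y,p)$ denotes $G_{x,y}$. The equation
defining $W_x$ says exactly that the rule holds. \qed
\end{proof}

\begin{theorem}\label{th:sn}
Let $T=\HA(\R,\Gamma)$. The system $\Tr$ is normalizing in each of the
following cases.
\begin{enumerate}
\item The relations of $\R$ are well-founded and the sentences of $\Gamma$
are true.
\item The set $\R$ is empty and $\ACAp+\Gamma$ is 1-consistent.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\pi$ be a proof of $\Tr$. By Propositions~\ref{prop:adequacy}
and~\ref{prop:premodel}, the $\Sigma_1$ sentence ``$\pi\in\SN$'' holds in
every model of $U$. It is thus a theorem of $U$, and it is enough to show
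that $U$ is 1-consistent.

By Proposition~\ref{prop:neg}, the schemes $\TR(\prec^-_i)$ follow from
$\ACAp+\Gamma$. In the first case the relations $\prec^+_i$ are
well-founded, so $U$ is true in the standard model. In the second case they
are provably empty, so $U$ is contained in $\ACAp+\Gamma$. \qed
\end{proof}

\section{A necessary condition}

We now turn to arbitrary presentations, which need not be finite,
terminating or effective. From a false theorem $\neg\fa x\,\neg D$ we build
a proof that does not normalize. The construction uses induction to copy a
proof of $N(t)$ before inspecting it, as Krivine's storage operators do
\cite{Krivine}.

\begin{theorem}\label{th:nec}
Let $T$ be any extension of $\HA$ that has a normalizing presentation, and
let $D(x)$ be a $\Delta_0$ proposition with no other free variable. If $T$
proves $\neg\fa x\,\neg D(x)$, then $D(\bar n)$ is true for some $n$.
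\end{theorem}

\begin{proof}
Suppose that every $D(\bar n)$ is false. Write $Q$ for $|D|$ and $H$ for
$\fa x\,(N(x)\imp\neg Q(x))$. By Definition~\ref{def:pres}, each
$\neg Q(\bar n)$ is provable and there are closed proofs
$$\begin{array}{rcl}
\pi &:& \neg H\\
\sy{dec} &:& \fa x\,(N(x)\imp(Q(x)\vee\neg Q(x)))\\
\sy{zero} &:& 0\in\sy{nat}\\
\sy{succ} &:& \fa y\,(y\in\sy{nat}\imp S(y)\in\sy{nat})\\
\sy{out} &:& \fa x\,(x\in\sy{nat}\imp N(x))\\
\sy{ind} &:& \fa p\,(0\in p\imp\fa y\,(y\in p\imp S(y)\in p)\imp
             \fa n\,(N(n)\imp n\in p)).
\end{array}$$
Write $\sy{copy}(t,\nu)$ for
$(\sy{ind}~\sy{nat}~\sy{zero}~\sy{succ}~t~\nu)$. Under a hypothesis
$\xi:\bot$, the term
$$h=\lambda x\,\lambda\nu\,\lambda\rho\
\delta\bigl((\sy{dec}~x~(\sy{out}~x~\sy{copy}(x,\nu))),\
\beta_1\,\xi,\ \beta_2\,(\beta_2~\rho)\bigr)$$
is a proof of $H$. Fix a hypothesis $\alpha:H$ and write $\sigma^h$ for
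$(h/\alpha)\sigma$. A {\em call} is a proof $(\alpha~t~\nu~\rho)$, where
$\nu$ and $\rho$ prove $N(t)$ and $Q(t)$ from the only hypothesis $\alpha$.

Every proof of $\bot$ from $\alpha$ reduces to $E[\chi]$ for some call
$\chi$. Indeed its normal form is not an introduction, so it is a stack
applied to $\alpha$. The form of $H$ forces this stack to begin with three
applications. In particular, $(\pi~\alpha)$ shows that calls exist.

We claim that, for every call $\chi=(\alpha~t~\nu~\rho)$, the term $\chi^h$
reduces in at least one step to a term that contains $\chi_1^h$ for some
call $\chi_1$. Three steps lead from $\chi^h$ to
$$\delta\bigl((\sy{dec}~t~(\sy{out}~t~\sy{copy}(t,\nu)^h)),\
\beta_1\,\xi,\ \beta_2\,(\beta_2~\rho^h)\bigr).\eqno(**)$$

To analyze $\sy{copy}(t,\nu)$, take a fresh class variable $p$ and
hypotheses $\beta:0\in p$ and $\gamma:\fa y\,(y\in p\imp S(y)\in p)$. By
confluence and condition 3, a proposition $u\in p$ is not congruent to any
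non-atomic proposition, and $(u\in p)\equiv(u'\in p)$ implies $u\equiv u'$.
So a normal proof of $u\in p$ from $\alpha,\beta,\gamma$ has one of three
forms:
\begin{itemize}
\item $\beta$, and then $u\equiv0$;
\item $(\gamma~u'~\sigma)$, where $u\equiv S(u')$ and $\sigma$ is a normal
proof of $u'\in p$;
\item $E[(\alpha~t'~\nu'~\rho')]$, where $\nu'$ and $\rho'$ prove $N(t')$
and $Q(t')$ from $\alpha,\beta,\gamma$.
\end{itemize}
The normal form of $(\sy{ind}~p~\beta~\gamma~t~\nu)$ is therefore
$$(\gamma~u_n~(\dots(\gamma~u_1~\sigma)\dots))$$
where $n\geq0$ and $\sigma$ has the first or the third form. Substituting
$\sy{nat}$, $\sy{zero}$ and $\sy{succ}$ for $p$, $\beta$ and $\gamma$, we
obtain a reduct $\mu$ of $\sy{copy}(t,\nu)$.

If $\sigma$ has the third form, then $\mu$ contains a call, because
$\sy{zero}$ and $\sy{succ}$ are closed. The claim follows from $(**)$.

If $\sigma$ is $\beta$, then $\mu$ is closed and $t\equiv\bar n$. Thus
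$(\sy{dec}~t~(\sy{out}~t~\mu))$ is a closed proof of
$Q(\bar n)\vee\neg Q(\bar n)$. The system is consistent and proves
$\neg Q(\bar n)$, so the normal form of this proof is $\sy{inr}(\tau)$ for
a closed proof $\tau$ of $\neg Q(t)$. Hence $(**)$ reduces to
$(\tau~\rho)^h$. Now $(\tau~\rho)$ is a proof of $\bot$ from $\alpha$, so
it reduces to $E[\chi_1]$ for some call $\chi_1$. The claim follows again.

Iterating the claim gives an infinite reduction sequence from $\chi^h$,
which is a proof of $\bot$ under the hypothesis $\xi$. This contradicts
normalization. \qed
\end{proof}

\section{Normalization and 1-consistency}

\subsection{An exact criterion}

\begin{theorem}\label{th:iff}
Let $\Gamma$ be an r.e.\ set of negative sentences such that $\PA+\Gamma$
proves all the arithmetical theorems of $\ACAp$. The following conditions
are equivalent.
\begin{enumerate}
\item The theory $\PA+\Gamma$ is 1-consistent.
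\item The theory $\HA+\Gamma$ has a finite, terminating and normalizing
presentation.
\item The theory $\HA+\Gamma$ has a normalizing presentation.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\ACAp+\Gamma$ proves an arithmetical sentence $A$, then $\ACAp$ proves
$\psi\imp A$ for some conjunction $\psi$ of members of $\Gamma$, and so
$\PA+\Gamma$ proves $A$. Hence 1 implies that $\ACAp+\Gamma$ is
1-consistent, and 2 follows from Theorems~\ref{th:pres} and~\ref{th:sn}.
Clearly 2 implies 3.

Assume 3, and suppose that $\PA+\Gamma$ proves a sentence $\ex x\,D$ with
$D$ in $\Delta_0$. By the negative translation, $\HA+\Gamma$ proves
$\neg\fa x\,\neg D$. By Theorem~\ref{th:nec}, $\ex x\,D$ is true. \qed
\end{proof}

\begin{remark}
The hypothesis about $\ACAp$ serves only to derive 2 from 1. We do not know
whether it can be dropped. It is not needed when $\Gamma$ is true, by the
first case of Theorem~\ref{th:sn}. We also leave open whether
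Theorem~\ref{th:nec} holds for rewrite systems that satisfy only the first
condition of Definition~\ref{def:pres}.
\end{remark}

\subsection{Applications}

Let $V$ be an r.e.\ classical theory whose arithmetical theorems include
those of $\ACAp$. For instance, $V$ may be second-order arithmetic, ZF, or
any r.e.\ extension of either. Let $\Gamma_V$ be the set of its negative
arithmetical theorems. Then $\PA+\Gamma_V$ and $V$ have the same
arithmetical theorems. By Theorem~\ref{th:iff}, $\HA+\Gamma_V$ has a
normalizing presentation if and only if $V$ is 1-consistent.

\begin{proposition}
There is an extension of $\HA$ that proves a false sentence and has a
finite, terminating and normalizing presentation. There is a consistent
r.e.\ extension of $\HA$, with the disjunction and numerical witness
properties, that has no normalizing presentation.
\end{proposition}

\begin{proof}
Let $V$ be $\ACAp$ together with the false sentence ``$\ACAp$ is not
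1-consistent''. Suppose that $V$ proves a false $\Sigma_1$ sentence $A$.
Then the true theory $\ACAp+\neg A$ proves that $\ACAp$ is 1-consistent,
hence that $\ACAp$ does not prove $A$. So it proves its own consistency,
which G\"odel's second theorem forbids. Thus $V$ is 1-consistent, and
$\HA+\Gamma_V$ is the first theory.

Let $\ex x\,D$, with $D$ in $\Delta_0$, express the inconsistency of $\PA$.
The theory $\HA+\neg\fa x\,\neg D$ is consistent by G\"odel's second
theorem. Like every extension of $\HA$ by a negated sentence, it has the
disjunction and numerical witness properties for sentences
\cite{Troelstra}. By Theorem~\ref{th:nec} it has no normalizing
presentation. \qed
\end{proof}

For axioms that assert the termination of a program, the criterion needs no
assumption on the strength of the theory.

\begin{proposition}
Let $\Theta$ be an r.e.\ set of sentences $\fa x\,\ex z\,D(x,z)$ with $D$
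in $\Delta_0$. The theory $\HA+\Theta$ has a normalizing presentation if
and only if these sentences are true. In that case it has one that is
finite and terminating.
\end{proposition}

\begin{proof}
If there is a normalizing presentation, Theorem~\ref{th:nec} shows that
every instance $\ex z\,D(\bar n,z)$ is true.

Conversely, fix a bijective pairing. To each sentence of $\Theta$ associate
the relation whose only instances are $(x,y+1)\prec(x,y)$, for those $x$
and $y$ such that $\fa z\leq y\ \neg D(x,z)$. It is well-founded if the
sentence is true. The proposition $\ex z\,D(x,z)$, as a property of the
pair $(x,y)$, is progressive because $\ex z\leq y\ D(x,z)$ is decidable. So
$\TI(\prec)$ implies the sentence. In the other direction, if $D(x,z)$
holds, then $(x,y)$ has no predecessor for $y\geq z$. A progressive
proposition holds of these pairs, and of the other pairs $(x,y)$ by
induction on $z-y$. So the sentence implies $\TI(\prec)$. Thus
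$\HA+\Theta$ is of the form $\HA(\R,\emptyset)$, and
Theorems~\ref{th:pres} and~\ref{th:sn} apply. \qed
\end{proof}

In particular, every total recursive function is provably total modulo some
finite, confluent, terminating and normalizing rewrite system. No recursor
is added to the proof-terms: their reduction remains that of predicate
logic.

\end{document}
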